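# An $O(1/\varepsilon)$ bound on nervousness for the economic lot-sizing problem with constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a production plan must be changed when the data of one period are revised. The model is economic lot-sizing with constant capacity $C$, nondecreasing concave production costs and nonnegative linear holding costs. A revision may change the production costs of one period arbitrarily, and its demand by at most $C$. Optimal plans may then change by $\Omega(TC)$ units, where $T$ is the number of periods. We give a polynomial algorithm that keeps the cost within a factor $1+\varepsilon$ of the optimum through any sequence of such revisions, and changes the production quantities by $O(C/\varepsilon)$ units in total at each revision. This is best possible. If the plan must be a deterministic function of the current data only, the best possible bound is $\Theta(C\log^* T)$ for every fixed $\varepsilon\in(0,1/20]$.

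**Key words:** Economic lot-sizing, nervousness, approximation, sensitivity.

**AMS Subject classification:** 90B.

## 1 Introduction

In the economic lot-sizing problem with constant capacities, the demands of $T$ periods have to be met on time by producing at most $C$ units per period. Production has a concave cost, which may include a set-up cost, and inventory has a linear cost. Florian and Klein [7] solved this problem in $O(T^4)$ time by composing an optimal plan from subplans, each with at most one fractional production period. Van Hoesel and Wagelmans [13] reduced the running time to $O(T^3)$.

Their improvement rests on a stability property. The full production periods of a subplan are chosen greedily, and this choice hardly reacts to a local change. If a free delivery is shifted by one period, if the capacity of one period is withdrawn, or if the subplan is extended by one period, then at most one full load is moved or added [13, Lemmas 2–4].

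We ask whether this stability can be had for complete plans. For optimal plans it cannot, because one revised demand may shift every subplan in the horizon. The question is therefore how much stability can be obtained for a given loss of optimality.

Excessive reaction to revised data is known in production planning as *nervousness*. Carlson et al. [3] and Kazan et al. [9] add a cost for schedule changes to the objective. Blackburn et al. [2] compare remedies by simulation. Federgruen and Tzur [6] keep an initial part of an uncapacitated plan stable and bound the resulting optimality gap. De Kok and Inderfurth [4] analyze the nervousness of standard inventory control rules, in terms of set-ups and in terms of quantities. We use quantities; Section 6 shows that set-ups admit no comparable bound.

For convex costs, the ripple theorem of Granot and Veinott [8] limits the effect of a local change on an optimal network flow, but it does not allow set-up costs. Kumabe and Yoshida [10] give randomized approximation algorithms with polylogarithmic sensitivity for a class of maximization dynamic programs, where sensitivity is averaged over a random deletion. Yoshida and Zhou [14] study worst-case sensitivity for matchings. For near-optimal solutions of the present problem we know of no earlier worst-case bound other than the trivial $O(T)$ loads.

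In this paper we show that a plan can be kept within a factor $1+\varepsilon$ of the optimum while each revision changes it by $O(1/\varepsilon)$ loads. Here a revision changes the production costs of one period arbitrarily and its demand by at most one load. We assume that costs are nonnegative and nondecreasing, but the bound depends neither on $T$ nor on any ratio between costs. It is tight.

The algorithm remembers some of its earlier choices, and this is unavoidable for a deterministic method. Without memory we obtain $O(\varepsilon^{-1}\log^*T)$ loads, where $\log^*$ is the iterated logarithm. We also show that $\Omega(\log^*T)$ loads are then necessary for $\varepsilon\le 1/20$.

It is not enough to cut the horizon every $1/\varepsilon$ periods. When capacity is tight, inventory may have to pass through a long stretch in which any cut is very expensive. Our main tool is a dichotomy. Every interval either contains cheap spare capacity, which makes a cut affordable, or is so rigid that all relevant optimal plans on it agree up to a constant number of loads.

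Section 2 gives the notation. Section 3 studies the greedy plan and its relation to optimal plans. Section 4 describes the algorithm, Section 5 proves the lower bounds, and Section 6 contains some remarks.

## 2 Preliminaries

Quantities are measured in loads, so $C=1$. For each period $t\in\{1,\dots,T\}$ we use the following notation:

- $d_t\ge0$: the demand, with $d_{1,t}=d_1+\dots+d_t$ and $d_{1,0}=0$;
- $x_t\in[0,1]$: the production level;
- $I_t\ge 0$: the inventory at the end of the period;
- $h_t\ge0$: the unit holding cost;
- $c_t(x_t)$: the production cost including set-up, concave and nondecreasing on $[0,1]$, with $c_t(0)=0$.

All instances are assumed feasible. A *window* is a set $W=(a,b]=\{a+1,\dots,b\}$. We write $x(W)=\sum_{t\in W}x_t$ and $\|x\|_W=\sum_{t\in W}|x_t|$, and omit the subscript for the whole horizon.

A *partial plan* $x$ on $W$ consists of an initial inventory $I_a\ge 0$ and production levels such that $I_t=I_{t-1}+x_t-d_t\ge0$ for $t\in W$. Its cost and its cumulative production are
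$$K_W(x)=\sum_{t\in W}\bigl(c_t(x_t)+h_tI_t\bigr),\qquad X_t(x)=d_{1,t}+I_t .$$
A *plan* is a partial plan on $(0,T]$ with $I_0=I_T=0$.

As in [13], holding costs can be absorbed into production costs. Define
$$\tilde c_t(x)=c_t(x)+x\sum_{i=t}^Th_i+\eta tx,\qquad cf(t)=\tilde c_t(1).$$
Here $\eta$ is a positive infinitesimal: values are compared first by their real part and then by the coefficient of $\eta$. The functions $\tilde c_t$ are concave in this ordering, and the values $cf(t)$ are distinct.

A partial plan on $W=(a,b]$ is *optimal* if it minimizes $\sum_{t\in W}\tilde c_t(x_t)$ among those with the same $I_a$ and $I_b$. It then also minimizes $K_W$ among them, and its restriction to any subwindow is optimal. Both optimality on $W$ and the order of the values $cf(t)$ within $W$ depend only on the data of $W$.

A *revision* replaces the data $d_s,c_s,h_s$ of one period $s$. It is *standard* if $h_s$ is unchanged and $d_s$ changes by at most 1. An *$\varepsilon$-rule* receives an instance followed by a sequence of revisions. For each successive instance it returns a plan that costs at most $1+\varepsilon$ times the optimum. The rule is *memoryless* if this plan is a deterministic function of the current instance. Its *nervousness* is the supremum of $\|x-x'\|$ over the plans $x,x'$ returned before and after a standard revision.

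**Example.** Let $h_t=1$, and let $c_t(x)=1$ for $x>0$. Table 1 shows two instances and their optimal plans. The instances are two revisions apart, but the plans have no production period in common.

*Table 1: Two close instances with distant optimal plans*

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $d_t$ | ½ | ½ | ½ | ½ | ½ | ½ | 0 |
| $x_t$ | 1 | 0 | 1 | 0 | 1 | 0 | 0 |
| $d'_t$ | 0 | ½ | ½ | ½ | ½ | ½ | ½ |
| $x'_t$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 |

## 3 Greedy plan

The *greedy plan* $g$ is the plan that minimizes $\sum_t cf(t)x_t$. It is the continuous counterpart of the greedy solution in [13]. Its true cost may be far from optimal, and we use it only as a reference. Let $G_t$ denote its inventory levels. Since moving a small quantity from period $i$ to period $j$ cannot improve $g$, we have the following.

**Greedy condition.** Let $i\ne j$, $g_i>0$ and $g_j<1$. If $j<i$, or if $G_t>0$ for all $i\le t<j$, then $cf(i)<cf(j)$.

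A vector $y\in\{0,1\}^W$ is a *threshold vector* if $cf(i)<cf(j)$ whenever $y_i=1$ and $y_j=0$. The window $W$ is *flat* if $\|g-y\|_W\le4$ for some threshold vector $y$. Single periods are flat, and so are subwindows of flat windows.

Consider a revision of period $s$, and let primes refer to the new instance. We call $M=\|g-g'\|$ the *size* of the revision. The *affected window* $J=(u,v]$ is the smallest window containing $s$ and all periods with $g_t\ne g'_t$. Note that $G_t=G'_t$ for $t\le u$ and for $t\ge v$. Although $J$ may be very long, it has a simple structure.

**Lemma 1.** *The window $J$ can be partitioned into at most $M/2+5$ windows that are flat in both instances. If $h_s$ is unchanged, then $M\le|d_s-d'_s|+2$. In particular, a standard revision has size at most 3.*

**Proof.** There is no pair $i<j$ such that $cf(i)-cf(j)=cf'(i)-cf'(j)$ and
$$g'_i>g_i,\qquad g'_j<g_j,\qquad G'_t>G_t\quad(i\le t<j).\tag{1}$$
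Indeed, the greedy condition would give $cf'(i)<cf'(j)$ for $g'$ and $cf(j)<cf(i)$ for $g$. The same holds with $g$ and $g'$ interchanged. (Applied to two minimizers for one instance, this shows that the greedy plan is unique.)

It follows that the nonzero differences $g'_t-g_t$ with $t<s$ all have the same sign. Otherwise, the first nonzero difference and the first one of opposite sign form a forbidden pair. Working backwards from $G_T=G'_T=0$ gives the same conclusion for $t>s$.

If $h_s$ is unchanged, then $cf(t)=cf'(t)$ for all $t\neq s$. The signs on the two sides of $s$ must then agree, or else $i=u+1$ and $j=v$ form a forbidden pair. Hence
$$\sum_{t\ne s}|g'_t-g_t|=|(d'_s-d_s)-(g'_s-g_s)|,$$
and the bound on $M$ follows.

Now let $U$ be either $(u,s-1]$ or $(s,v]$. By the sign property, one of the two greedy plans has the strictly larger inventory between every two consecutive periods of $U$, and this inventory is positive. By the greedy condition, that plan has at most one fractional period in $U$, and rounding it down gives a threshold vector $y$. Since $s\notin U$, this is a threshold vector in both instances. Moreover,
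$$\|g-y\|_U+\|g'-y\|_U\le\|g-g'\|_U+2 .$$
Each period contributes at most 2 to the left-hand side. Divide $U$ from left to right into longest possible windows that contribute at most 4. These windows are flat in both instances, and all but the last contribute more than 2. There are therefore at most $\|g-g'\|_U/2+2$ of them. Together with $\{s\}$, the two choices of $U$ give the required partition. $\square$

To compare optimal plans with $g$, we extend the exchange of full production periods to loads that are spread over several periods.

**Lemma 2.** *Let $P$ and $Q$ be sets of periods with $cf(i)<cf(j)$ for all $i\in P$ and $j\in Q$. Let $x_t\in[0,1]$ satisfy $\sum_{t\in P}(1-x_t)\ge1$ and $\sum_{t\in Q}x_t\ge1$. Then the levels in $P$ can be raised by 1 in total, and those in $Q$ lowered by 1 in total, so that all levels stay in $[0,1]$ and $\sum_t\tilde c_t(x_t)$ strictly decreases.*

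**Proof.** We first prove a claim. Let $\varphi_t$ ($t\in S$) be concave on $[0,1]$, with $\varphi_t(0)=0$ and $\varphi_t(1)\ge\lambda$. Let $y\in[0,1]^S$ have sum at least 1. Then there is a vector $y'$ with $0\le y'\le y$ such that
$$\sum_t(y_t-y'_t)=1,\qquad \sum_t\varphi_t(y'_t)\le\sum_t\varphi_t(y_t)-\lambda .$$

By subtracting a linear function we may assume $\lambda=0$, so that all $\varphi_t$ are nonnegative. Replace $S$ by an inclusion-minimal subset on which $y$ has sum at least 1, and leave the other entries unchanged. Write this sum as $1+r$. By minimality, $r<y_t$ for all $t\in S$.

If $|S|=1$, take $y'=0$ on $S$. Otherwise, let $l\in S$ minimize $\varphi_l(r)$, and put $y'_l=r$ and $y'_t=0$ elsewhere in $S$. Concavity on $[r,1]$ gives
$$\sum_{t\in S}\varphi_t(y_t)\ \ge\ \sum_{t\in S}\frac{1-y_t}{1-r}\,\varphi_l(r)\ =\ \frac{|S|-1-r}{1-r}\,\varphi_l(r)\ \ge\ \varphi_l(r).$$
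This proves the claim.

Apply the claim on $Q$ with $\varphi_t=\tilde c_t$ and $y=x$. One load is removed, and at least $\min_{Q}cf$ is saved. Apply it on $P$ with $\varphi_t(y)=\tilde c_t(1-y)-\tilde c_t(1)$ and $y=1-x$. One load is added, at a cost of at most $\max_P cf$. $\square$

A partial plan on $(a,b]$ is called *$\beta$-close* if $|I_t-G_t|\le\beta$ for all $a\le t\le b$.

**Lemma 3.** *Let $\beta\ge1$. An optimal partial plan $x$ on $(a,b]$ with $|I_a-G_a|\le\beta$ and $|I_b-G_b|\le\beta$ is $(\beta+1)$-close. In particular, every optimal plan is 2-close.*

**Proof.** Put $e_t=I_t-G_t$. We exclude two cases.

(a) Suppose $e_m>\beta+1$. Let $a'<m<b'$ be the nearest indices on either side with $e_t\le e_m-1$. Define
$$Q=\{t\in(a',m]:x_t>g_t\},\qquad P=\{t\in(m,b']:x_t<g_t\}.$$
Then $\sum_Qx_t\ge e_m-e_{a'}\ge1$ and $\sum_P(1-x_t)\ge e_m-e_{b'}\ge1$. By the greedy condition, every period of $P$ has a smaller $cf$ than every period of $Q$. The exchange of Lemma 2 lowers $I_t$ by at most 1, and only for $a'<t<b'$. There $I_t\ge e_t>e_m-1>1$. The exchange is thus feasible, which contradicts optimality.

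(b) Suppose $e_m<-\beta-1$. Let $a'<m<b'$ be the nearest indices with $e_t\ge e_m+1$. Define
$$P=\{t\in(a',m]:x_t<g_t\},\qquad Q=\{t\in(m,b']:x_t>g_t\}.$$
Again both sums are at least 1. For $a'<t<b'$ we have $e_t<0$ and therefore $G_t>0$. Hence the greedy condition shows that Lemma 2 applies. The exchange moves production to earlier periods, so it is feasible, and we again have a contradiction. $\square$

**Lemma 4.** *If $W$ is flat and $x$ is an optimal 3-close partial plan on $W$, then $\|x-g\|_W\le30$.*

**Proof.** Let $y$ be a threshold vector with $\|g-y\|_W\le4$. For every subwindow $U$,
$$|x(U)-y(U)|\le 6+4=10.\tag{2}$$
Call $1-x_t$ a *shortfall* if $y_t=1$, and call $x_t$ an *excess* if $y_t=0$. Let $m$ be the first period at which the cumulative shortfall reaches 1, or the last period of $W$ if this never happens.

The shortfall up to and including $m$ is less than 2. By (2), the excess up to $m$ is at most 12. The excess after $m$ is less than 1, since otherwise Lemma 2 would improve $x$ by moving a load to earlier periods. By (2), the shortfall after $m$ is at most 11. Hence $\|x-y\|_W\le26$, and the lemma follows. $\square$

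## 4 Global algorithm

Fix $0<\varepsilon\le1$ and let $k=\lceil3/\varepsilon\rceil$. For each instance the algorithm has three phases.

**Phase 1:** Choose *markers*, which divide the horizon into segments.

**Phase 2:** In every segment, fix the inventory level of one period, called a *pin*.

**Phase 3:** Connect $I_0=0$, the pins and $I_T=0$ by optimal partial plans.

Whenever a minimization over partial plans has several solutions, we take the one with the lexicographically smallest inventory vector. Only Phase 1 will differ between the rules with and without memory.

### 4.1 Flexible windows

We first bound the cost of changing over from one partial plan to another.

**Lemma 5.** *Let $x$ and $y$ be partial plans on $W=(a,b]$, and let $R\subseteq W$. Put $r_t=1$ for $t\in R$ and $r_t=\max\{x_t,y_t\}$ otherwise. If*
$$0\le X_b(y)-X_a(x)\le r(W),$$
*then some partial plan on $W$ has the initial inventory of $x$, the final inventory of $y$, and cost at most $K_W(x)+K_W(y)+\sum_{t\in R}c_t(1)$.*

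**Proof.** Define the cumulative production at time $t$ by
$$\begin{cases}\max\{X_a(x),\,X_t(y)\}&\text{if }X_a(x)\ge X_a(y),\\[2pt] \min\{X_a(x)+r((a,t]),\,X_t(y)\}&\text{otherwise.}\end{cases}$$
This sequence starts at $X_a(x)$ and, by the hypothesis, ends at $X_b(y)$. It always lies between $X_t(x)$ and $X_t(y)$. Hence the inventory is nonnegative and at most the larger of the two inventories. The production in period $t$ lies in $[0,r_t]$. The cost bound follows because all costs are nonnegative and nondecreasing. $\square$

For a window $W$, let $z^W$ minimize $K_W$ over all 2-close partial plans on $W$, with the initial and final inventories free within that range. By Lemma 3, every optimal plan $x^*$ satisfies
$$K_W(z^W)\le K_W(x^*).\tag{3}$$

Suppose that $W$ is not flat. The all-zero and all-one vectors are threshold vectors, so
$$4<g(W)<|W|-4.\tag{4}$$
We can therefore define the *reserve* $R(W)$ as a set of $\lceil g(W)\rceil+4$ periods of $W$ with the smallest values $c_t(1)$. Its cost is $\rho(W)=\sum_{t\in R(W)}c_t(1)$.

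A window $W$ is *flexible* if it is not flat and $\rho(W)\le2K_W(z^W)$. This property depends only on the data of $W$ and on the greedy partial plan on $W$. The next lemma is the dichotomy mentioned in the introduction.

**Lemma 6.** *If $W$ is not flexible, then any two optimal 3-close partial plans $x,y$ on $W$ satisfy $\|x-y\|_W\le100$, whether or not their initial and final inventories agree.*

**Proof.** For flat $W$ this follows from Lemma 4. Let $W$ be non-flat and write $z=z^W$. It suffices to show that $\|x-z\|_W\ge50$ implies that $W$ is flexible. Note that $|X_t(x)-X_t(z)|\le5$ throughout.

Let $W_1$ be the shortest initial part of $W$, and $W_3$ the shortest final part, on which the distance between $x$ and $z$ is at least 10. Both distances are less than 11. The two parts are therefore disjoint, and the remaining window $W_2$ has $\|x-z\|_{W_2}\ge28$.

Write $W_1=(a,b]$, $\Delta=\|x-z\|_{W_1}$ and $\sigma=(x(W_1)+z(W_1))/2$. Then $\sigma\ge\Delta/2\ge5$, and
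$$\sum_{t\in W_1}\max\{x_t,z_t\}=\sigma+\Delta/2\ge\sigma+5 .$$
Furthermore,
$$X_b(z)-X_a(x)=\sigma+\tfrac12\bigl(X_a(z)-X_a(x)\bigr)+\tfrac12\bigl(X_b(z)-X_b(x)\bigr)\in[\sigma-5,\sigma+5].$$
So Lemma 5, with $R=\emptyset$, allows us to change from $x$ to $z$ on $W_1$. In the same way we can change back on $W_3$.

Following $z$ on $W_2$ gives a partial plan with the same initial and final inventories as $x$. Its cost is at most $K_{W_1}(x)+K_{W_3}(x)+K_W(z)$. Because $x$ is optimal,
$$K_{W_2}(x)\le K_W(z).\tag{5}$$

Now put $w_t=\max\{x_t,z_t\}$ on $W_2$, and $w_t=z_t$ on the rest of $W$. We have $z(W)\ge g(W)-4$ and $x(W_2)-z(W_2)\ge-10$. Therefore
$$w(W)=z(W)+\tfrac12\bigl(\|x-z\|_{W_2}+x(W_2)-z(W_2)\bigr)\ge g(W)+5\ge|R(W)| .$$
Using, in this order, the choice of $R(W)$, concavity, the definition of $w$, and (5), we obtain
$$\rho(W)\le\sum_{t\in W}c_t(1)w_t\le\sum_{t\in W}c_t(w_t)\le K_W(z)+K_{W_2}(x)\le2K_W(z).$$
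Hence $W$ is flexible. $\square$

### 4.2 Markers and pins

Let $\nu(W)$ be the maximum number of pairwise disjoint flexible windows contained in $W$. We use $\nu$, rather than the number of periods, as the length of a window, and we abbreviate $\nu((a,b])$ to $\nu(a,b]$. For $a\le m\le b$,
$$\nu(a,m]+\nu(m,b]\ \le\ \nu(a,b]\ \le\ \nu(a,m]+\nu(m,b]+1.\tag{6}$$

A maximum collection is found by *scanning* $W$. Among the flexible windows in $W$ that lie after those already chosen, repeatedly take one that ends earliest, and the shortest in case of a tie. If the last periods of the chosen windows are deleted from $W$, none of the remaining parts contains a flexible window.

Two indices $a<b$ in $\{0,\dots,T\}$ *conflict* if $\nu(a,b]<2k$. A *marker set* $B$ is an inclusion-maximal set of indices without conflicts. The windows between consecutive markers are the *segments*. The segments, the window before the first marker and the window after the last marker are together called *pieces*.

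Every segment has $\nu\ge2k$, and every piece has $\nu<4k$. Indeed, in a segment with $\nu\geq4k$, the end of the $2k$-th scanned window could be added to $B$. If an end piece had $\nu\ge 2k$, then $0$ or $T$ could be added.

Phase 2 treats each segment as follows. Take the first $2k$ windows found by scanning it, and group them into $k$ consecutive pairs. For a pair $U_1,U_2$, let $V$ be the smallest window containing both, and define the *price* of the pair as
$$K_V(z^V)+\rho(U_1)+\rho(U_2).$$
Select the first pair of minimum price. The pin is the last period of $U_1$, and its inventory is fixed at the level of $z^V$. Choosing the cheapest of $k$ cuts is the shifting idea used, for instance, by Baker [1].

**Lemma 7.** *For every marker set, Phase 3 is feasible. The resulting plan is 3-close and costs at most $1+\varepsilon$ times the optimum.*

**Proof.** Let $x^*$ be an optimal plan. By flexibility and (3), the price of a pair is at most
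$$K_V(x^*)+2K_{U_1}(x^*)+2K_{U_2}(x^*)\le3K_V(x^*).$$
The windows $V$ of different pairs are disjoint. Hence the selected prices add up to at most $3/k\le\varepsilon$ times the optimum.

Consider a selected pair and write $U_1=(a,b]$. Both $x^*$ and $z^V$ are 2-close, so
$$g(U_1)-4\ \le\ X_b(z^V)-X_a(x^*)\ \le\ g(U_1)+4 .$$
By (4), this difference lies between 0 and $|R(U_1)|$. Lemma 5, with $R=R(U_1)$, allows us to change from $x^*$ to $z^V$ on $U_1$. We then follow $z^V$, and change back to $x^*$ on $U_2$ in the same way. The cost increases by at most the price of the pair.

Doing this in every segment gives a plan that passes through all pins and has the required cost. The plan of Phase 3 is at least as cheap. Since every pin is within 2 of the greedy inventory, that plan is 3-close by Lemma 3. $\square$

### 4.3 Effect of a revision

Consider a revision of size $M$ with affected window $J=(u,v]$. A window disjoint from $J$ is flexible in the old instance if and only if it is flexible in the new one. A flexible window inside $J$ is not flat, so it must contain a boundary between two of the flat windows of Lemma 1. Together with (6), this gives
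$$\nu(J),\ \nu'(J)\le M/2+4,\qquad|\nu(W)-\nu'(W)|\le M/2+6\quad\text{for all }W.\tag{7}$$

**Lemma 8.** *Let $x$ and $x'$ be the plans obtained from marker sets $B$ and $B'$ of the old and the new instance. Suppose that $J\subseteq(a,b]$, and that $B$ and $B'$ agree outside $\{a,\dots,b\}$. Then*
$$\|x-x'\|=O\bigl(M+k+\nu(a,b]\bigr).$$

**Proof.** Let $\bar a$ be the pin of the last segment whose right marker is smaller than $a$, or 0 if there is none. Let $\bar b$ be the pin of the first segment whose left marker is larger than $b$, or $T$ if there is none.

These segments, and those further out, belong to both marker sets and are disjoint from $J$. They therefore receive the same pins with the same inventory levels. It follows that $x$ and $x'$ agree outside $V=(\bar a,\bar b]$.

Each of $(\bar a,a]$ and $(b,\bar b]$ lies in at most two pieces. By (6) and (7),
$$N:=\nu(V)+\nu'(V)=O\bigl(M+k+\nu(a,b]\bigr).$$
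Cut $V$ at the following places:

- at the pins of both plans;
- on both sides of the last period of each window found by scanning $V$ in the old instance;
- at the ends of the flat windows of Lemma 1.

The pins of one plan in the interior of $V$ are the last periods of disjoint flexible windows in $V$. Hence we obtain $O(N+M+1)$ parts. On every part, $x$ and $x'$ are optimal and 3-close, each for its own instance.

On a part $W$ outside $J$, the two instances and their greedy partial plans coincide, and $W$ is not flexible. Lemma 6 gives $\|x-x'\|_W\le100$. A part $W$ inside $J$ is flat in both instances, and Lemma 4 gives $\|x-x'\|_W\le60+\|g-g'\|_W$. Summing over all parts proves the lemma. $\square$

### 4.4 Implementation of Phase 1

**With memory.** For the first instance, take any marker set. After a revision, keep all markers that are at most $u$. Also keep all markers that are at least $v$, except the smallest of them. Then add indices until the set is maximal for the new instance.

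The markers that are kept do not conflict. For two markers on the same side of $J$, nothing has changed. The window between two markers on opposite sides contains a complete old segment lying after $J$, so it has $\nu'\ge2k$.

Let $a$ be the last marker kept on the left, or 0 if there is none. Let $b$ be the first marker kept on the right, or $T$ if there is none. An index smaller than $a$ that was not a marker conflicted with the nearest old marker on one of its two sides. That marker is at most $a$, so the conflict persists. The same argument applies to indices larger than $b$. Hence the marker sets agree outside $\{a,\dots,b\}$.

The window $(a,u]$ lies in one old piece, and $(v,b]$ lies in at most two. By (6) and (7), $\nu(a,b]=O(M+k)$. Lemma 8 gives
$$\|x-x'\|=O(M+k).$$

**Without memory.** A marker set is a maximal independent set of the *conflict graph* on $\{0,\dots,T\}$. We use the following result of Schneider and Wattenhofer [12].

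> Let $f$ be a fixed polynomial. Consider graphs on $n$ vertices with distinct $O(\log n)$-bit labels, in which every independent set within distance $r$ of a vertex has at most $f(r)$ elements. A deterministic distributed algorithm finds a maximal independent set of such a graph in $O(\log^*n)$ rounds.

If $a<b$ conflict, then $\{a,\dots,b\}$ is a clique. The indices within distance $r\ge1$ of a given index are therefore covered by $2r$ cliques, and we may take $f(r)=2r$. We simulate the algorithm with the indices as labels. Whether an index becomes a marker then depends only on the labelled subgraph within distance $\ell$ of it, for some $\ell=O(\log^*T)$.

The old and the new conflict graph agree on $\{0,\dots,u\}$ and on $\{v,\dots,T\}$. Suppose that, in either graph, a path with $j$ edges leads from $t\le u$ to an index larger than $u$. The windows spanned by its edges cover $(t,u]$, so (6) gives $\nu(t,u]<2kj$. Consequently, an index $t\le u$ with $\nu(t,u]\ge2k\ell$ has the same neighbourhood of radius $\ell$ in both graphs. The same holds for an index $t\ge v$ with $\nu(v,t]\ge2k\ell$.

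Let $a$ be the largest index of the first kind, or 0 if there is none. Let $b$ be the smallest index of the second kind, or $T$ if there is none. The marker sets agree outside $\{a,\dots,b\}$. Adding one period to a window raises $\nu$ by at most 1, so $\nu(a,u]$ and $\nu(v,b]$ are at most $2k\ell$. Now (6), (7) and Lemma 8 give
$$\|x-x'\|=O(M+k\log^*T).$$

### 4.5 Running time

Let $\Gamma=\{d_{1,i}+n:0\le i\le T,\ n\in\mathbb Z\}$. The plan $g$, the partial plans $z^W$ and the partial plans of Phase 3 all minimize a concave function of the cumulative production levels. In each case the constraints are $0\le X_t-X_{t-1}\le1$ and bounds on individual variables. The lexicographically smallest minimizer is a vertex, and at a vertex every $X_t$ differs from one of the bounds by an integer.

For $g$, all bounds lie in $\Gamma$, and so does the solution. The same then follows for the $z^W$, and after that for Phase 3. Only $O(T^2)$ elements of $\Gamma$ lie in $[0,T+2]$. Each minimization is therefore a shortest path problem in a layered graph of polynomial size, and there are $O(T^2)$ such problems. Scanning, pricing and both versions of Phase 1 are polynomial as well. We have proved the following.

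**Theorem 1.** *Consider lot-sizing with constant capacities, nondecreasing concave production costs and nonnegative linear holding costs. Let $T\ge2$ and $0<\varepsilon\le1$.*

*(a) There is a deterministic $\varepsilon$-rule that changes the plan by $O(M+1/\varepsilon)$ loads at every revision of size $M$. Its nervousness is $O(1/\varepsilon)$.*

*(b) There is a memoryless $\varepsilon$-rule that changes the plan by $O(M+\varepsilon^{-1}\log^*T)$ loads at every revision of size $M$. Its nervousness is $O(\varepsilon^{-1}\log^*T)$.*

*The implied constants are absolute. For each instance, both rules use a number of arithmetic operations and cost evaluations that is polynomial in $T$.*

## 5 Lower bounds

The example of Section 2 extends to show that part (a) is tight.

**Theorem 2.** *Let $\varepsilon\ge0$, and let $n$ be a positive integer with $2n+1\le T$ and $3n\varepsilon<1$. Every $\varepsilon$-rule has nervousness at least $n$, even if costs are stationary and only demands are revised.*

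**Proof.** Use the costs of the example. Let the demand be $1/2$ in $2n$ consecutive periods and 0 elsewhere. A plan with $m$ set-ups has $m\ge n$. Each demand period without a set-up requires an entering inventory of at least $1/2$, so the plan costs at least $m+(2n-m)/2=n+m/2$.

If $m=n$, all lots are full. Producing in the first, third, fifth, … demand period costs $3n/2$. Every other plan with $n$ full lots holds at least as much inventory in each period, and one load more in some period.

Thus the optimal plan is unique, and every other plan costs at least $1/2$ more. Since $\varepsilon\cdot3n/2<1/2$, the rule must return the optimal plan. Two standard revisions move the demand from periods $1,\dots,2n$ to periods $2,\dots,2n+1$. The two optimal plans are at distance $2n$, so one of these revisions changes the plan by at least $n$. $\square$

For $\varepsilon=0$ this gives $\Omega(T)$. By alternating between the two instances, we see that the bound also holds on average over a sequence of revisions that is known in advance.

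We now turn to memoryless rules. The idea of shifting an instance along a homogeneous set is taken from the lower bound for matchings of Yoshida and Zhou [14]. The colouring argument is the classical one for shift graphs (see Erdős and Hajnal [5] and Linial [11]).

**Theorem 3.** *For $\varepsilon\le1/20$, every memoryless $\varepsilon$-rule has nervousness $\Omega(\log^*T)$.*

**Proof.** Let $n\ge2$ be even, and put $L=100n$ and $P=\lfloor T/2\rfloor$. For $p=1,\dots,P$, *position* $p$ consists of the periods $2p-1$ and $2p$. If $T$ is odd, the last period has no demand and no holding cost. Define
$$h_{2p-1}=0,\qquad h_{2p}=L^{2(P-p+1)},\qquad\theta_p=\frac1{L\,h_{2p}} .$$
Holding $\theta_p$ units from position $p$ to the end of the horizon costs at most $2/L$. For $p>1$, carrying $\theta_p$ units into position $p$ costs at least $L$.

For positions $s_1<\dots<s_n$ we define an instance with these holding costs. At position $s_l$:

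- the first period has production cost $x/2$, and demand $\theta_{s_{l-1}}$ (or 0 if $l=1$);
- the second period has production cost 1 for all $x>0$, and demand 1.

All other periods have no demand, and production cost $L$ for all $x>0$.

*Cost of the returned plan.* Consider the following plan. For odd $l$, produce one load in the first period of $s_l$. For even $l$, produce one load in the second period, and produce in the first period the small demands of $s_l$ and, if $l<n$, of $s_{l+1}$. This plan costs at most $\frac n2(\frac32+\frac3L)$. Hence the plan $x$ returned by the rule costs at most $0.8n$.

It follows that $x$ produces only at the positions $s_l$. The inventory entering $s_l$ is less than $\theta_{s_l}$, which is less than $1/L$. So each of these positions produces at least $1-1/L$.

*Types.* We give the index $l$ a type according to the production in the second period of $s_l$.

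*Table 2: Types of positions*

| type | condition | lower bound on production cost at $s_l$ |
|---|---|---|
| 0 | $x_{2s_l}=0$ | $1/2-1/(2L)$ |
| 1 | $0<x_{2s_l}<1/2$ | $5/4-1/(2L)$ |
| 2 | $x_{2s_l}\ge1/2$ | $1$ |

Two consecutive indices $l,l+1$ cannot both have type 0. Their positions would produce at most 2 against a demand of at least $2+\theta_{s_l}$, while the entering inventory is less than $\theta_{s_l}$.

Among the $n/2$ pairs $(l,l+1)$ with $l$ odd, call a pair *good* if one index has type 0 and the other has type 2. A good pair costs at least $3/2-1/L$, and any other pair at least $7/4-1/L$. If there are $\gamma$ good pairs, then
$$\frac{7n}8-\frac\gamma4-\frac n{2L}\le0.8n,$$
which gives $\gamma\ge n/4$.

*Shifting.* Colour each increasing $n$-tuple of positions by its sequence of types. This is well defined because the rule is memoryless, and it uses at most $3^n$ colours.

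Suppose that $(s_1,\dots,s_n)$ and $(s_2,\dots,s_{n+1})$ have the same colour for some $s_1<\dots<s_{n+1}$. For every good pair $(l,l+1)$, position $s_{l+1}$ has type 0 in one of the two plans and type 2 in the other. The plans are therefore at distance at least $\gamma/2\ge n/8$.

The two instances differ only in both periods of $s_1$, the first period of $s_2$, and both periods of $s_{n+1}$. They are thus connected by five standard revisions. The intermediate instances are feasible, because no demand exceeds 1. Hence the nervousness is at least $n/40$.

*Choice of $n$.* Call a colouring of increasing $j$-tuples *proper* if $(s_1,\dots,s_j)$ and $(s_2,\dots,s_{j+1})$ have different colours for all $s_1<\dots<s_{j+1}$. Given a proper colouring with $\chi$ colours and $j\ge2$, colour each $(j-1)$-tuple by the set of colours of its extensions to the right. This uses at most $2^\chi$ colours. It is proper, because the colour of $(s_1,\dots,s_j)$ belongs to the set of $(s_1,\dots,s_{j-1})$ but not to the set of $(s_2,\dots,s_j)$.

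A proper colouring of 1-tuples needs $P$ colours. So if our colouring by types is proper, then $\log^*P\le n+\log^*(3^n)=O(n)$. For large $T$ we can therefore choose an even $n=\Omega(\log^*T)$ for which it is not proper, and the theorem follows. $\square$

## 6 Concluding remarks

The stability that Van Hoesel and Wagelmans found within a subplan extends to complete plans once a small loss of optimality is accepted. For $0<\varepsilon<1/3$ and $T\ge3$, the least possible nervousness is $\Theta(\min\{T,1/\varepsilon\})$. For memoryless rules and fixed $\varepsilon\in(0,1/20]$, it is $\Theta(\log^*T)$. Our constants are large, and we have not tried to optimize them.

Two features of our definition of nervousness cannot be dropped.

First, revisions of holding costs need the term $M$ in Theorem 1. Let $T=2n$ and let all holding costs be zero. Give the first $n$ periods free production and no demand, and the last $n$ periods demand 1 and production cost $x$. Every $\varepsilon$-rule produces everything in the first half. If $h_n$ is raised to 3, a plan within a factor 2 of the optimum produces at most $n/2$ there. One revision thus moves $\Omega(T)$ loads.

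Second, one cannot count changed set-ups instead of quantities. Let all holding costs be zero and let $c_1=0$. For $t\ge2$, take $d_t=2^{t-T-1}$ and $c_t(x)=x/d_t$. If $d_1=0$, the optimum is zero and only period 1 produces. If $d_1=1$, the optimum is $T-1$, and each later period without production adds at least 1 to the cost. An $\varepsilon$-rule must then open at least $(1-\varepsilon)(T-1)$ new production periods.

Some questions remain. For memoryless rules with $\varepsilon\le1/20$ and $1/\varepsilon\le T$, the joint dependence on $\varepsilon$ and $T$ lies between $1/\varepsilon+\log^*T$ and $\varepsilon^{-1}\log^*T$, and we have not determined it. We also do not know whether randomization can replace memory. Finally, Lemma 2 uses the equality of the capacities, so time-varying capacities would need a different argument.
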